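\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A multiscale min-max approach to flat demand of heterogeneous thermostats with polylogarithmic extra cycling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study $N$ on/off thermostatic loads that run in continuous time, with arbitrary periods, duty cycles and rated powers, and with hard comfort bands. Such loads can be coordinated only by switching them early, which adds cycles and wears them out. We ask how many extra cycles it takes to make their total demand flat. We prove that, if the periods have bounded ratio, the demand can be held forever within $O(\log^{12}N)$ rated powers of its mean, while the \emph{whole population} makes only $O(\log^{11}N)$ extra cycles per period. No cycle is shortened by more than half. The schedule is built by displacing long blocks of cycles at finer and finer scales. At each scale the devices solve a distributed convex min-max problem and then toss slightly biased coins. We also show that $O(1/\log N)$ extra cycles per period can force a peak of order $\sqrt{N/\log N}$ above the mean. The cycling needed for flat demand is thus determined up to logarithmic factors.
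\end{abstract}

\section{Introduction}

Water heaters, heat pumps and refrigerators are valuable for Demand Side Management because their temperature may move freely inside a comfort band. Notarnicola, Franceschelli and Notarstefano~\cite{nfn} reduce the peak-to-average ratio of such Thermostatically Controlled Loads (TCLs) by solving a convex min-max problem over a network. In their model time is slotted and the input ranges over $[0,1]$. An actual thermostat is either on or off, and every start wears it. Left alone, it sweeps its whole band, which minimizes the number of starts. Any coordination that respects the band therefore costs extra cycles. We determine how many are needed to remove the peaks altogether.

Uncoordinated devices with different periods drift through all relative phases, and their total demand has fluctuations of order $\sqrt N$; see~\cite{kasis} for an analysis of such aggregates. The protocol in~\cite{bendtsen} spreads the switching instants over a common period. To use this idea on a heterogeneous population with equal rated powers, one can round the periods down to $m$ values and place the on-intervals of each class end to end. This leaves a fluctuation of order $m$ and costs order $N/m$ extra cycles per period, so one of the two is at least $\sqrt N$. The effect of cycling limits on aggregate flexibility is studied in~\cite{coffman}.

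The peak can be brought within one device of its convex lower bound if switching is free, as shown for stationary loads in~\cite{nghiem} and for slotted lossless buffers in~\cite{fink}. Decomposition methods for mixed-integer programs~\cite{vujanic,camisa} allow arbitrary local constraints, but their error grows with the number of slots. In windows scheduling, jobs must recur within prescribed times. An additive logarithmic guarantee is given in~\cite{bl} for jobs that each fill one slot of a common grid, and constant-factor guarantees are given in~\cite{bltv} for arbitrary lengths. Thermostats have no such grid, and imposing one of mesh $\delta$ costs order $N\delta$ extra cycles per period. We know of no earlier result that keeps both the excess peak and the extra cycling below a power of $N$.

We make two contributions. The first and main one is an algorithm that makes both quantities polylogarithmic in $N$ over an infinite horizon (Theorem~\ref{thm:main}). The average device then cycles more often only by a factor $1+O(\log^{11}N/N)$. The second is a lower bound showing that this budget cannot be reduced by more than logarithmic factors (Theorem~\ref{thm:lower}).

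The algorithm rests on a simple count. Cancelling fluctuations at time resolution $\delta$ takes about $1/\delta$ free parameters per unit time. Displacing a block of consecutive cycles by $\delta$ provides one parameter and costs only about $\delta$ cycles, however long the block is. So every scale should cost $O(1)$. The difficulty is to prove that the displacements available at one scale can cancel the error left by the previous one, although they depend on all earlier choices. For this we use the method developed for approximating zonoids by zonotopes~\cite{blm,talagrand,cp}. The removal of high-leverage devices is inspired by~\cite{clmmps}, and the determinant potential that bounds it is familiar from~\cite{cmp}.

Section~\ref{sec:prelim} collects the tools we use. Section~\ref{sec:setup} states the problem and the algorithm, which is analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:lower} contains the lower bound.

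\section{Preliminaries}\label{sec:prelim}

The letters $C,c$ and the $O(\cdot)$ notation stand for positive absolute constants. Independent uniform signs are denoted by $\zeta_i\in\{-1,1\}$.

\subsection{Random sums}

We use Hoeffding's bound $\E e^{\lambda(\sigma-\E\sigma)}\le e^{\lambda^2/2}$, valid for any random sign $\sigma$, and the following two inequalities.

\begin{proposition}\label{prop:sym}
Let $\Phi:[0,\infty)\to[0,\infty)$ be convex and increasing.

(i) Contraction~\cite[Theorem~4.12]{lt}. For bounded $S\subset\R^n$,
\[
\E\,\Phi\Big(\sup_{s\in S}\Big|\sum_i\zeta_i|s_i|\Big|\Big)\le
\E\,\Phi\Big(2\sup_{s\in S}\Big|\sum_i\zeta_is_i\Big|\Big).
\]

(ii) Symmetrization~\cite[Section~2.3]{vw}. If $f_1,\dots,f_n$ are independent, uniformly bounded, continuous random functions on a separable metric space, then
\[
\E\,\Phi\Big(\sup_u\Big|\sum_i\big(f_i(u)-\E f_i(u)\big)\Big|\Big)\le
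\E\,\Phi\Big(2\sup_u\Big|\sum_i\zeta_if_i(u)\Big|\Big).
\]
\end{proposition}

\subsection{Distributed min-max optimization}

Suppose that node $i$ of a connected undirected network knows a nonempty compact convex set $X_i\subset\R^S$. For the problem
\begin{equation}\label{eq:minmax}
\min_{x^i\in X_i}\ \max_{1\le s\le S}\ \sum_i x^i_s ,
\end{equation}
the algorithm of~\cite{nfn}, analyzed in~\cite{nfn2}, uses only messages between neighbors. It produces feasible iterates all of whose limit points are optimal, so it reaches any positive accuracy in finitely many steps. We use it as a subroutine. Our proofs apply to any solver.

\section{Problem Set-up and Distributed Scheduling Algorithm}\label{sec:setup}

\subsection{Flat demand under a cycling budget}

Device $i\in\{1,\dots,N\}$ follows the TCL model of~\cite{nfn}, with its own constant parameters and a binary input:
\begin{equation}\label{eq:tcl}
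\dot T^i=-\alpha_i(T^i-T^i_{out})+Q_ix^i,\qquad x^i(t)\in\{0,1\}.
\end{equation}
Its band satisfies $T^i_{out}<T^i_{min}<T^i_{max}<T^i_{out}+Q_i/\alpha_i$, and its rated power is $a_i\in(0,1]$. A \emph{schedule} gives each device an input, with finitely many switchings in bounded intervals, and a solution of~\eqref{eq:tcl} that stays in $[T^i_{min},T^i_{max}]$.

The \emph{natural cycle} heats from $T^i_{min}$ to $T^i_{max}$ in time $p_i$ and then cools back. Its total length is $P_i$. We choose the time unit so that all $P_i$ lie in $[1,\kappa]$. Given a schedule, let $\nu_i$ be the upper limit, as $t\to\infty$, of the number of starts of device $i$ in $[0,t]$ divided by $t$. The demand, its natural mean and the \emph{extra cycling} are
\[
D(t)=\sum_ia_ix^i(t),\qquad
\bar D=\sum_i\frac{a_ip_i}{P_i},\qquad
R=\sum_i\Big(\nu_i-\frac1{P_i}\Big).
\]
Every term of $R$ is nonnegative, and every schedule has peak at least $\bar D-\kappa R$ (Lemma~\ref{lem:phase}). So $\bar D$ is the right benchmark when $R$ is small. We want both $\sup_t|D(t)-\bar D|$ and $R$ to be small.

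Our construction uses one property of~\eqref{eq:tcl}. The times needed to heat from $T^i_{min}$ to a given level, and to cool back, both increase continuously with that level. Hence:

\smallskip\noindent
(S) For each $L\in(0,P_i]$ there is an on-then-off cycle of length $L$ that stays in the band and begins and ends at $T^i_{min}$. Its on-time lies in $[p_i-(P_i-L),\,p_i]$.

\subsection{Algorithm description}

From now on $N$ exceeds a sufficiently large constant. Put
\[
\ell=\lceil\log_2N\rceil,\quad q=12\ell,\quad H=8^\ell,\quad
\eta=\frac1{2q\ell},\quad w=c_0\ell^{-5}.
\]
The constant $c_0$ is small. The constant $c_1$ below is small compared with $c_0$, and $C_2$ is large compared with $1/c_1$.

\emph{Groups.} Split the devices into at most $1+\log_2\kappa$ dyadic ranges of periods, and rescale time in each range so that its periods lie in $[1,2]$. Within a range, groups are formed one after another. Suppose that $n$ devices are unassigned. If $n<C_2\ell^{10}$, they keep their natural cycles. Otherwise put
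\[
J=\lfloor\log_2(c_1n\ell^{-8})\rfloor,\qquad M=qJ,\qquad \varepsilon=M2^{-J}.
\]
Then
\begin{equation}\label{eq:param}
1\le J\le\ell,\qquad 2^J\le N,\qquad M\eta\le\tfrac12,\qquad
\tfrac1N\le\varepsilon\le\tfrac14,\qquad n\varepsilon=O(\ell^{10}).
\end{equation}

Lower each $T^i_{max}$ by the least amount that makes $H/\bar P_i$ a multiple of $2^J$, where $\bar P_i=(1-\varepsilon)P_i$. This reduces $P_i$ and $p_i$ by at most $4N^{-2}$, and we keep the same symbols for the new values. In particular $P_i\in[\frac12,2]$ and $\bar P_i\in[\frac13,2]$. Lemma~\ref{lem:group} below selects a group $A$ of at least $n/2$ devices. The others recover their bands and remain unassigned. This grouping is done once, offline.

Each group is scheduled separately, with period $H$, so functions of time live on the circle $\TT=\R/H\mathbb Z$. We write $D_A$ and $\bar D_A$ for the demand and natural mean of the group. We drop the index $i$ when speaking of one device.

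\emph{Blocks and signs.} There are $M$ rounds, $q$ at each of $J$ scales. Round $r$ has displacement and block size
\[
\delta_r=2^{-\lceil r/q\rceil},\qquad b_r=2^J\delta_r .
\]
The cycles of a device are numbered by $k\in\mathbb Z$. In round $r$, cycle $k$ belongs to block $m=\lfloor k/b_r\rfloor$, which receives a sign $\sigma_{r,m}$. Signs repeat after $H/\bar P$ cycles. On $\TT$, sums over cycles or blocks run over one such repetition. With an offset $\theta\in[0,H)$, the planned start of cycle $k$ after round $r$ is
\begin{equation}\label{eq:times}
t^r_k=\theta+P\Big(k-\sum_{j=1}^M\delta_j\lfloor k/b_j\rfloor
+\frac12\sum_{j=1}^r\delta_j\sigma_{j,\lfloor k/b_j\rfloor}\Big).
\end{equation}
The first sum leaves enough room at block boundaries for any choice of signs.

\emph{Predicted demand.} Let $\mu_M$ be the law of a sum of $q$ independent variables, each uniform on the centered interval of length $P2^{-J}$. Let $\mu_{r-1}$ be the convolution of $\mu_r$ with the uniform law on $\{\pm P\delta_r/2\}$. Define the smoothed pulse and the predicted demand by
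\[
g_r=a\,\mathbf 1_{[0,p)}*\mu_r,\qquad
F_r(t)=\sum_{i\in A}\sum_kg_{i,r}(t-t^r_{i,k}).
\]
With $d_k=t^0_k-t^0_0$, the effect of a sign is described by
\[
v_r(t)=\frac12\sum_{k=0}^{b_r-1}
\Big(g_r\big(t-d_k-\tfrac{P\delta_r}2\big)-g_r\big(t-d_k+\tfrac{P\delta_r}2\big)\Big).
\]
Write $v^y=v(\cdot-y)$. The \emph{position} of block $m$ in round $r$ is $y=t^{r-1}_{mb_r}$, and we put $V_{i,r,m}=v_{i,r}^{\,y}$. Block sizes are powers of two, so $t^{r-1}_{mb_r+k}=y+d_k$ for $0\le k<b_r$. Therefore
\begin{equation}\label{eq:incr}
F_r=F_{r-1}+\sum_{i,m}\sigma_{i,r,m}V_{i,r,m}.
\end{equation}

\medskip\hrule\smallskip
\noindent\textbf{Distributed Algorithm} Multiscale Min-Max Scheduling, at device $i\in A$
\smallskip\hrule\smallskip

\noindent\textbf{Initialization:} draw $\theta_i$ uniformly in $[0,H)$, independently of the other devices.

\noindent\textbf{Evolution:} for $r=1,\dots,M$,

\textbf{Compute}, with the other devices, biases $c_{i,r,m}$ whose cost is within $1$ of the optimum of
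\begin{equation}\label{eq:round}
\min_{|c_{i,r,m}|\le\eta}\ \Big\|F_{r-1}+\sum_{i,m}c_{i,r,m}V_{i,r,m}-\bar D_A\Big\|_\infty .
\end{equation}

\textbf{Draw} the signs $\sigma_{i,r,m}$ independently, with means $c_{i,r,m}$.

\noindent\textbf{Output:} run the cycles of (S) with starting times
\begin{equation}\label{eq:out}
\hat t_k=\min_{k'\ge k}\Big(t^M_{k'}-\tfrac23P\,(k'-k)\Big).
\end{equation}
\hrule\medskip

Device $i$ knows its own contribution to the function in~\eqref{eq:round}, and that contribution is affine in its own biases. The function is $N^3$-Lipschitz (Lemma~\ref{lem:basic}). Sampling the contributions and their negatives on a grid of mesh at most $N^{-4}$ thus turns~\eqref{eq:round} into an instance of~\eqref{eq:minmax}, with error at most $1/N$. The analysis allows the biases to be any measurable function of the past that meets the stated accuracy.

\section{Algorithm Analysis}\label{sec:analysis}

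Let $e_r$ be the function inside the norm in~\eqref{eq:round}, at the chosen biases. By~\eqref{eq:incr},
\begin{equation}\label{eq:split}
F_r-\bar D_A=e_r+Z_r,\qquad
Z_r=\sum_{i,m}(\sigma_{i,r,m}-c_{i,r,m})V_{i,r,m}.
\end{equation}
The noise $Z_r$ can be polynomially large. We will show that round $r+1$ can cancel it almost exactly. We work in the real space $L^2(\TT)$ and use the seminorms
\[
|u|_r=\sum_{i\in A}\frac1{b_r}\int_\TT|\ip u{v^y_{i,r}}|\,dy .
\]
Let $s_k$ be the sum of the $\delta_r$ over all rounds $r$ such that $b_r$ divides $k+1$. The mean of $s_k$ over $k$ is $\sum_r\delta_r/b_r=\varepsilon$.

\begin{lemma}\label{lem:basic}
The following hold for all offsets and signs.

(a) $|t^r_k-\theta-\bar Pk|\le3q$ and $P(1-2s_k)\le t^r_{k+1}-t^r_k\le P$.

(b) The function $v_r$ is supported in $[-b_r,3b_r]$, and
\[
\Big|\int v_r(t)e^{-2\pi\mathrm i\xi t}dt\Big|\le2b_r\min\{1,(\delta_r|\xi|)^{-q}\}.
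\]

(c) $F_r$, and every sum $\sum_{i,m}\beta_{i,m}V_{i,r,m}$ with $|\beta_{i,m}|\le2$, has Lipschitz constant $O(qN^2)$. Also $\|v_r\|_2+\|v_r'\|_2\le N^4$.

(d) $|u|_r\le2|u|_{r+1}$ for $r<M$.
\end{lemma}

\begin{proof}
Part (a) follows from~\eqref{eq:times}, since $\sum_r\delta_r\le q$ and $P\le2$.

For (b), note that $0\le d_k\le Pk$. The measure $\mu_{r-1}$ is supported within distance $Pq\delta_r\le2\varepsilon b_r\le b_r/2$ of zero. This gives the support. Now add one displacement $\pm P2^{-j}/2$ from each scale finer than $\delta_r$ to one uniform summand of $\mu_M$. The sum is uniform on an interval of length $P\delta_r\ge\delta_r/2$. So $\mu_r$ has $q$ such convolution factors, each with Fourier transform at most $1/(\delta_r|\xi|)$ in modulus. Since $ap\le2$, the bound follows.

For (c), each $g_r$ takes values in $[0,1]$, has Lipschitz constant at most $2^J/P\le2N$, and is supported within $O(q)$ of zero. By (a), only $O(q)$ cycles of a device contribute at a given time. The bound on $v_r$ follows from (b) and $b_r\le N$.

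For (d), recall that $g_r$ is an average of two translates of $g_{r+1}$. If $\delta_r=\delta_{r+1}$, then $v_r$ is an average of two translates of $v_{r+1}$, so $|u|_r\le|u|_{r+1}$. If $\delta_r=2\delta_{r+1}$, a block consists of two translated half blocks, and a difference with step $P\delta_r$ is a sum of two differences with step $P\delta_{r+1}$. Hence $v_r$ is the convolution of $v_{r+1}$ with a positive measure of mass $4$. Since $b_r=2b_{r+1}$, the claim follows.
\end{proof}

We next choose the group, so that no member produces a waveform that the others cannot imitate. For an arc $I$, define the operators
\[
S_{i,r}(I)=\frac1{b_r}\int_Iv^y_{i,r}\otimes v^y_{i,r}\,dy,\qquad
G_{A,r}(I)=N^{-20}\,\mathrm{Id}+\sum_{i\in A}S_{i,r}(I),
\]
where $(v\otimes v)u=\ip vuv$. They do not depend on offsets or signs.

\begin{lemma}\label{lem:group}
Among the $n$ unassigned devices there is a set $A$ with $|A|\ge n/2$ such that, for all $i\in A$, all $r$ and all $y\in\TT$,
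\begin{equation}\label{eq:lev}
\ip{v^y_{i,r}}{G_{A,r}([y-b_r,y+b_r])^{-1}v^y_{i,r}}\le w .
\end{equation}
\end{lemma}

\begin{proof}
Write $S_{i,r}$ and $G_{A,r}$ for the operators with $I=[0,b_r]$. The $S_{i,r}$ are positive and of trace class, so we may define
\[
\Psi(A)=\sum_{r=1}^M\log\det(N^{20}G_{A,r})\ge0 .
\]
For $y\in[0,b_r]$, the function $v^y_{i,r}$ is supported in $[-b_r,4b_r]$. Apply Hadamard's inequality in the Fourier basis of that interval. Lemma~\ref{lem:basic}(b) and $b_r/\delta_r=2^J$ give
\[
\log\det(N^{20}G_{A,r})\le
\sum_{k\in\mathbb Z}\log\Big(1+N^{22}\min\big\{1,(5\cdot2^J/|k|)^{2q}\big\}\Big).
\]
Each term with $|k|\le10\cdot2^J$ is $O(\ell)$. Since $4^q\ge N^{24}$, each other term is at most $(10\cdot2^J/k)^2$. Hence $\Psi(A)\le C\ell^32^J$ for every $A$.

Start with all $n$ devices. While $\operatorname{tr}(G_{A,r}^{-1}S_{i,r})>w$ for some $i\in A$ and some $r$, delete $i$. A deletion lowers $\Psi$ by more than $w$, because no term increases and
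\[
\det\big(\mathrm{Id}-G_{A,r}^{-1/2}S_{i,r}G_{A,r}^{-1/2}\big)\le
\exp\big(-\operatorname{tr}(G_{A,r}^{-1}S_{i,r})\big).
\]
So there are at most $C\ell^32^J/w\le Cc_1n/c_0\le n/2$ deletions.

At the end every such trace is at most $w$. The trace is the mean of $\ip{v^y_{i,r}}{G_{A,r}^{-1}v^y_{i,r}}$ over $y\in[0,b_r]$, so this quantity is at most $w$ at some $y_0\in[0,b_r]$. Given $y$, translate time by $y-y_0$. The translated arc lies in $[y-b_r,y+b_r]$, and enlarging the arc increases the operator. This proves~\eqref{eq:lev}.
\end{proof}

The biases make the devices dependent. The next lemma shows that this hardly affects upper tails. Let $\E_0$ denote expectation when all signs are fair and independent.

\begin{lemma}\label{lem:dom}
For $i\in A$, let $U_i$ be a finite sum of nonnegative terms, each a function of $\theta_i$ and of the $M$ signs of one cycle of device $i$. If $U_i\le B$ always, then
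\[
\E\exp\Big(\frac1B\sum_iU_i\Big)\le\exp\Big(\frac4B\sum_i\E_0U_i\Big).
\]
\end{lemma}

\begin{proof}
We have $e^{U_i/B}\le1+2U_i/B$. Expand the product of these bounds into products of terms from distinct devices. Given the offsets, any prescribed values of any $s$ signs have probability at most $((1+\eta)/2)^s$, by conditioning on successive rounds. Since $(1+\eta)^M\le2$, a product of $j$ terms has expectation at most $2^j$ times its $\E_0$-expectation. The devices are independent under $\E_0$, so the total is at most $\prod_i(1+4\E_0U_i/B)$.
\end{proof}

We now localize in time. Fix a round $r$, and write $b=b_r$ and $v_i=v_{i,r}$. Partition $\TT$ into half-open arcs $W$ of length $b$. Put $\chi_W(y)=2^{-\operatorname{dist}(y,W)/b}$ and define
\begin{align*}
G_W&=N^{-20}\,\mathrm{Id}+\sum_{i\in A}\frac1b\int_\TT\chi_W(y)^2\,v_i^y\otimes v_i^y\,dy,
&\ip hz_W&=\ip h{G_W^{-1}z},\\
\|u\|_W&=N^{-7}\|u\|_2+\sum_{i\in A}\frac1b\int_\TT\chi_W(y)\,|\ip u{v_i^y}|\,dy,
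&\|z\|_W^*&=\sup_{\|u\|_W\le1}\ip uz .
\end{align*}
Since $\sum_W\chi_W\le5$ and there are at most $H\le8N^3$ arcs,
\begin{equation}\label{eq:sumW}
\sum_W\|u\|_W\le5|u|_r+8N^{-4}\|u\|_2 .
\end{equation}

Let $\mathcal V_W=\{\chi_W(y)v_i^y: i\in A,\ y\in\TT\}$. We have $G_W\succeq\frac14\chi_W(y)^2G_{A,r}([y-b,y+b])$ for every $y$. So~\eqref{eq:lev} gives $\ip hh_W\le4w$ for all $h\in\mathcal V_W$. As $\chi_W=1$ on $W$, the Cauchy--Schwarz inequality and the definition of $G_W$ give, for $h\in\mathcal V_W$,
\begin{equation}\label{eq:frame}
|\ip h{v_i^y}_W|\le4w\quad(y\in W),\qquad
\sum_{i\in A}\frac1b\int_W\ip h{v_i^y}_W^2\,dy\le4w .
\end{equation}
Put $\lambda=\sqrt{\ell/w}$.

\begin{lemma}\label{lem:dual}
Let $z$ be a random function with $\ip zz_W\le N^4$. Suppose that $\E\exp(\pm\lambda\ip hz_W)\le e^{24\ell}$ for every $h\in\mathcal V_W$. Then $\E\exp(\lambda\|z\|_W^*)\le e^{C_3\ell}$, where $C_3$ does not depend on $c_0$.
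\end{lemma}

\begin{proof}
Expanding $z=G_WG_W^{-1}z$ gives
\[
\ip uz=N^{-20}\ip u{G_W^{-1}z}
+\sum_i\frac1b\int_\TT\chi_W(y)\ip u{v_i^y}\,\ip{\chi_W(y)v_i^y}z_W\,dy .
\]
Since $\|G_W^{-1/2}\|\le N^{10}$, the first term is at most $N^{-8}\|u\|_2$. Hence
\[
\|z\|_W^*\le\max_{h\in\mathcal V_W}|\ip hz_W|+1/N .
\]
By Lemma~\ref{lem:basic}(c), the map $y\mapsto\ip{\chi_W(y)v_i^y}z_W$ is $N^{16}$-Lipschitz. At the cost of another $1/N$, we may restrict the maximum to a fixed set of at most $8N^{21}$ elements. Bound the exponential of this maximum by the sum of the exponentials, and use $\lambda\le N$.
\end{proof}

The following lemma is the core of the analysis. It compares both the noise and the available corrections with the deterministic seminorm $|\cdot|_r$. Their dependence on each other then plays no role.

\begin{lemma}\label{lem:core}
With probability at least $1-N^{-5}$, for all rounds $r$ and all $u\in L^2(\TT)$,
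\begin{align}
\ip u{Z_r}&\le\tfrac\eta{32}|u|_r+N^{-4}\|u\|_2,\label{eq:noise}\\
\sum_{i,m}|\ip u{V_{i,r,m}}|&\ge\tfrac1{16}|u|_r-N^{-4}\|u\|_2.\label{eq:embed}
\end{align}
\end{lemma}

\begin{proof}
Put $\gamma=\eta/160$. Then $\lambda\gamma=\ell/(3840\sqrt{c_0})$, and we fix $c_0$ so small that $\lambda\gamma/4\ge(C_3+10)\ell$. Fix $r$ and $W$.

\emph{The noise.} Let $z_W$ be the part of $Z_r$ that comes from blocks with position in $W$. By Lemma~\ref{lem:basic}(a), each device has $O(q)$ such blocks, so $\ip{z_W}{z_W}_W\le N^4$. For $h\in\mathcal V_W$, apply Hoeffding's bound conditionally on the past:
\[
\E\exp(\pm\lambda\ip h{z_W}_W)\le\E\exp\Big(\sum_iU_i\Big),\qquad
U_i=\frac{\lambda^2}2\sum_{m:\ \text{position in }W}\ip h{V_{i,r,m}}_W^2 .
\]
Each term of $U_i$ depends only on $\theta_i$ and the signs of the first cycle of its block. By~\eqref{eq:frame}, $U_i=O(q\ell w)\le1$.

Under $\E_0$, each position is uniform on $\TT$, and a device has at most $3H/b$ blocks. So~\eqref{eq:frame} gives $\sum_i\E_0U_i\le6\lambda^2w=6\ell$. Lemmas~\ref{lem:dom} and~\ref{lem:dual} and Markov's inequality now give
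\begin{equation}\label{eq:p1}
\Pr(\|z_W\|_W^*>\gamma)\le N^{-10}.
\end{equation}

\emph{An independent subsample of the blocks.} We may generate the signs as follows without changing their law. For every sign, draw in advance a fair coin and, independently, a mark that is present with probability $\eta$. An unmarked sign equals its coin. A marked sign with bias $c$ is drawn afresh with mean $c/\eta$.

For device $i$, compute the positions that its round-$r$ blocks would have if all earlier signs equalled their coins. Going through the blocks in order, select greedily a maximal subfamily with mutual distances at least $b$. By Lemma~\ref{lem:basic}(a), every point of $\TT$ is within $b$ of a position, and hence within $2b$ of a selected one. So between $H/(4b)$ and $H/b$ blocks are selected.

Keep the selected blocks whose $r-1$ earlier signs are all unmarked, and let $Y_i$ be the set of their positions. Each selected block is kept with probability $(1-\eta)^{r-1}\ge\frac12$. The sets $Y_i$ consist of \emph{actual} block positions, and they are independent across devices. The selection does not depend on the uniform offset $\theta_i$. Thus the mean number of points of $Y_i$ in any measurable set is $\iota_i$ times its length, where $1/(8b)\le\iota_i\le1/b$.

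\emph{The corrections.} The arc $W$ contains at most one point $y$ of $Y_i$. Put $X_i=v_i^y$ if it contains one, and $X_i=0$ otherwise. Define
\[
\Delta_W=\sup_{\|u\|_W\le1}\Big|\sum_i\big(|\ip u{X_i}|-\E|\ip u{X_i}|\big)\Big|,
\qquad z=\sum_i\zeta_iX_i .
\]
The two parts of Proposition~\ref{prop:sym} give $\E\exp(\lambda\Delta_W/4)\le\E\exp(\lambda\|z\|_W^*)$. We have $4\lambda w\le1$, and $\cosh x\le1+x^2$ for $|x|\le1$. So for $h\in\mathcal V_W$, by~\eqref{eq:frame},
\[
\E\exp(\pm\lambda\ip hz_W)\le\exp\Big(\lambda^2\sum_i\E\ip h{X_i}_W^2\Big)\le e^{4\ell}.
\]
Also $\ip zz_W\le N^4$. Lemma~\ref{lem:dual} and Markov's inequality give
\begin{equation}\label{eq:p2}
\Pr(\Delta_W>\gamma)\le N^{-10}.
\end{equation}

There are at most $MH$ pairs $(r,W)$. With probability at least $1-N^{-5}$, none of the events in~\eqref{eq:p1} and~\eqref{eq:p2} occurs. Summing over $W$ then gives
\[
\ip u{Z_r}\le\gamma\sum_W\|u\|_W,\qquad
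\sum_{i,m}|\ip u{V_{i,r,m}}|\ge\tfrac18|u|_r-\gamma\sum_W\|u\|_W .
\]
Both claims follow from~\eqref{eq:sumW}.
\end{proof}

\begin{lemma}\label{lem:cancel}
On the event of Lemma~\ref{lem:core}, $\|e_M\|_\infty\le\|F_0-\bar D_A\|_\infty+2M$.
\end{lemma}

\begin{proof}
Let $r<M$. Combine~\eqref{eq:noise}, Lemma~\ref{lem:basic}(d), and~\eqref{eq:embed} for round $r+1$. For every $u$,
\[
\ip u{Z_r}\le\eta\sum_{i,m}|\ip u{V_{i,r+1,m}}|+2N^{-4}\|u\|_2 .
\]
The right-hand side is the support function of the closed, convex, symmetric set
\[
\Big\{\sum_{i,m}\beta_{i,m}V_{i,r+1,m}+f:\ |\beta_{i,m}|\le\eta,\ \|f\|_2\le2N^{-4}\Big\}.
\]
By the separation theorem, $Z_r$ belongs to this set. So there are admissible biases $\beta$ for which $f=Z_r+\sum\beta_{i,m}V_{i,r+1,m}$ satisfies $\|f\|_2\le2N^{-4}$.

The function $f$ is $N^3$-Lipschitz. If $|f|$ reached $1$ anywhere, we would have $\|f\|_2^2\ge N^{-3}/4$. Hence $\|f\|_\infty\le1$. By~\eqref{eq:split}, the optimal cost in round $r+1$ is at most $\|e_r\|_\infty+1$, so $\|e_{r+1}\|_\infty\le\|e_r\|_\infty+2$. In round $1$ zero biases are admissible, so $\|e_1\|_\infty\le\|F_0-\bar D_A\|_\infty+1$.
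\end{proof}

It remains to bound the initial error and to pass from predicted to actual demand.

\begin{lemma}\label{lem:ends}
The starting times~\eqref{eq:out} satisfy $\frac23P\le\hat t_{k+1}-\hat t_k\le P$ and have rate $1/\bar P$. With probability at least $1-N^{-3}$,
\[
\|F_0-\bar D_A\|_\infty=O(\ell^{10}),\qquad
\|D_A-\bar D_A-e_M\|_\infty=O(\ell^{11}).
\]
\end{lemma}

\begin{proof}
Write $t_k=t_k^M$. Since $\bar P\ge\frac34P$, Lemma~\ref{lem:basic}(a) shows that the minimum in~\eqref{eq:out} exists and that $t_k-6q\le\hat t_k\le t_k$. This gives the rate. We also have $\hat t_k=\min\{t_k,\hat t_{k+1}-\frac23P\}$ and $\hat t_{k+1}\le t_k+P$, which give the bounds on the cycle lengths.

For the two estimates we use a grid on $\TT$ of mesh $1/H\le N^{-3}$, which has at most $64N^6$ points. By Lemma~\ref{lem:dom} and Markov's inequality, variables as in that lemma satisfy
\begin{equation}\label{eq:tail}
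\sum_iU_i\le4\sum_i\E_0U_i+10B\ell
\end{equation}
except with probability $N^{-10}$. We apply this twice at each grid point.

\emph{Initial error.} The intervals $[t^0_k,t^0_k+P)$ cover the line, and $\mu_0$ has a convolution factor that is uniform on an interval of length $P$. So the contribution of device $i$ to $F_0(t)$ equals $a_ip_i/P_i+U_i$, where $0\le U_i\le Cq$ and $U_i$ depends only on $\theta_i$. Its mean is $\E_0U_i=a_ip_i(1/\bar P_i-1/P_i)\le2\varepsilon$. By~\eqref{eq:tail} and Lemma~\ref{lem:basic}(c), $\|F_0-\bar D_A\|_\infty=O(n\varepsilon+q\ell)$.

\emph{Final error.} The contribution of cycle $k$ to $\bar D_A+e_M$ is an average of translates of $a\mathbf 1_{[t_k,t_k+p)}$ by at most $(q+2)2^{-J}\le2\varepsilon$.

Call $k$ \emph{exceptional} if $s_k+\dots+s_{k+j-1}>j/6$ for some $j\ge1$. By the maximal ergodic inequality for the periodic sequence $(s_k)$, at most a fraction $6\varepsilon$ of the indices is exceptional. If $k$ is not exceptional, Lemma~\ref{lem:basic}(a) gives $\hat t_k=t_k$. If neither $k$ nor $k+1$ is exceptional, then by (S) the actual on-interval is $[t_k,t_k+p')$ with $0\le p-p'\le4s_k$. In that case let $E_k$ be the set of points within $3\varepsilon+4s_k$ of $t_k$ or of $t_k+p$. In all other cases let $E_k=[t_k-7q,t_k+7q]$.

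The actual and predicted contributions of cycle $k$ both lie in $[0,1]$. They agree at time $t$ unless the grid point nearest to $t$ lies in $E_k$. For a fixed grid point, let $U_i$ count the cycles of device $i$ whose set $E_k$ contains it. Being exceptional does not depend on the signs, so Lemma~\ref{lem:dom} applies with $B=O(q)$. The mean length of $E_k$ is $O(q\varepsilon)$, and hence $\E_0U_i=O(q\varepsilon)$. By~\eqref{eq:tail} the final error is $O(nq\varepsilon+q\ell)$. Both estimates now follow from~\eqref{eq:param}.
\end{proof}

Combining the groups gives our main result.

\begin{theorem}\label{thm:main}
Consider any $N\ge2$ devices~\eqref{eq:tcl} with rated powers in $(0,1]$ and natural periods in $[1,\kappa]$. There is a schedule that respects every comfort band, in which every cycle lasts at least half the natural period of its device, and for which
\[
\sup_{t\in\R}|D(t)-\bar D|\le C\log(2\kappa)\log^{12}N,\qquad R\le C\log^{11}N .
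\]
For $N$ above an absolute constant, Multiscale Min-Max Scheduling produces such a schedule with probability at least $1-1/N$.
\end{theorem}

\begin{proof}
For bounded $N$ the natural cycles suffice. Otherwise there are at most $N$ groups, so with probability at least $1-1/N$ the conclusions of Lemmas~\ref{lem:cancel} and~\ref{lem:ends} hold for all of them. By (S) and Lemma~\ref{lem:ends}, the output is a schedule. Its cycles last at least two thirds of the adjusted period, and hence at least half of the original one.

Each group satisfies $\|D_A-\bar D_A\|_\infty=O(\ell^{11})$. In its rescaled time, its extra cycling is
\[
\sum_{i\in A}(1/\bar P_i-1/P_i)\le3n\varepsilon=O(\ell^{10}).
\]
Lowering the upper temperature limits changes $\bar D$ and $\sum_i1/P_i$ by $O(1/N)$ in total.

A dyadic range contains at most $\ell$ groups, since each group takes at least half of the unassigned devices. Fewer than $C_2\ell^{10}$ devices are left over. Each of them adds at most $1$ to the deviation and nothing to $R$. So the range with periods in $[2^j,2^{j+1}]$ contributes $O(\ell^{12})$ to the deviation and $O(2^{-j}\ell^{11})$ to $R$. Summing over $j$ completes the proof.
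\end{proof}

\begin{remark}
Initial conditions cause only a transient. A device runs naturally until it reaches $T^i_{min}$ and picks a scheduled start between $P_i/2$ and $3P_i/2$ later. By (S), it can fill this gap with one or two cycles of length in $[P_i/2,P_i]$. Moreover, the proof uses the dynamics only through the monotonicity behind (S). It therefore also covers cooling devices and nonlinear first-order thermal models.
\end{remark}

\section{A Lower Bound on the Extra Cycling}\label{sec:lower}

In this section we show that the budget in Theorem~\ref{thm:main} is optimal up to logarithmic factors, even if only the peak matters. We first describe an arbitrary schedule by its phases. For one device, let $f$ be the $1$-periodic indicator of $[0,p/P)$.

\begin{lemma}\label{lem:phase}
Under any schedule, $x(t)=f(\phi(t))$ almost everywhere, where $\phi(t)=\phi(0)+t/P+\Lambda(t)$. Here $\Lambda$ is a nondecreasing step function with $\limsup_{t\to\infty}\Lambda(t)/t=\nu-1/P$. Moreover, for $s<t$,
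\begin{equation}\label{eq:avg}
\Big|\int_s^t\Big(x-\frac pP\Big)\Big|\le P\big(1+\Lambda(t)-\Lambda(s)\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi(t)$ be the number of starts so far, plus the fraction of the natural cycle at which that cycle has the current input and temperature. Between switchings $\dot\phi=1/P$, and at a switching $\phi$ jumps by a nonnegative amount. This proves the first two claims. Let $\Theta$ be a periodic primitive of $f-p/P$. It is $1$-Lipschitz and has oscillation at most $1$. Between switchings, $x-p/P$ is the derivative of $P\,\Theta(\phi(t))$, which gives~\eqref{eq:avg}.
\end{proof}

\begin{theorem}\label{thm:lower}
For all large $N$ there are $N$ devices, with periods in $[1,2]$ and rated powers in $\{\frac12,1\}$, such that every schedule with $R\le c/\log N$ satisfies
\[
\sup_{t\ge0}D(t)\ge\bar D+c\sqrt{N/\log N}.
\]
\end{theorem}

\begin{proof}
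Let $\omega_j=\frac34+\frac j{4N}$. Take $T^j_{out}=0$, $Q_j=\alpha_j=2\omega_j\ln2$ and the band $[\frac13,\frac23]$. Then $P_j=1/\omega_j$ and $p_j=P_j/2$. Let $L=KN\log N$, where $K$ is a large constant. For a complex function $g$ on $[0,L]$, put
\[
\|g\|_1=\frac1L\int_0^L|g|,\qquad
\hat g_j=\frac1L\int_0^Lg(t)e^{-2\pi\mathrm i\omega_jt}\,dt .
\]

\emph{Choice of the powers.} By Proposition~\ref{prop:sym}(i), and Hoeffding's bound on a grid of mesh $1/N$,
\[
\E\sup_{\|g\|_1\le1}\Big|\sum_j\zeta_j|\operatorname{Re}\hat g_j|\Big|
\le2\,\E\max_{0\le t\le L}\Big|\sum_j\zeta_je^{-2\pi\mathrm i\omega_jt}\Big|
\le C\sqrt{N\log N}.
\]
By Markov's inequality, we can fix signs with $\sum_j\zeta_j\ge0$ for which the supremum is at most four times this bound. Since $|z|=\frac14\int_0^{2\pi}|\operatorname{Re}(e^{\mathrm i\psi}z)|\,d\psi$, every $g$ then satisfies
\begin{equation}\label{eq:rad}
\sum_j\zeta_j|\hat g_j|\le C\sqrt{N\log N}\,\|g\|_1 .
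\end{equation}
Set $a_j=(3+\zeta_j)/4$, so that $\sum_j\zeta_ja_j\ge N/4$.

\emph{The spectrum of the demand.} Suppose that $R\le c/\log N$. By Lemma~\ref{lem:phase}, there is a window of length $L$ on which the increments $\lambda_j$ of the $\Lambda_j$ satisfy $\sum_j\lambda_j\le2cKN$. Move it to $[0,L]$ and put $g=D-\bar D$. We estimate the contribution of each device $k$ to $\hat g_j$.

Let $k\ne j$ and $\varrho=\omega_j/\omega_k\in[\frac34,\frac43]$. The periodic function
\[
\Theta(\phi)=\frac1{\omega_k(1-e^{2\pi\mathrm i\varrho})}
\int_0^1e^{2\pi\mathrm i\varrho s}\Big(f(\phi-s)-\frac12\Big)ds
\]
solves $\omega_k\Theta'-2\pi\mathrm i\omega_j\Theta=f-\frac12$, and $|\Theta|+|\Theta'|\le CN/|j-k|$. Between switchings, $(x^k-\frac12)e^{-2\pi\mathrm i\omega_jt}$ is the derivative of $\Theta(\phi_k(t))e^{-2\pi\mathrm i\omega_jt}$. So device $k$ contributes at most $CN(1+\lambda_k)/(L|j-k|)$ in modulus.

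For $k=j$, the input differs from the square wave $f(\phi_j(0)+\omega_jt)$ on a fraction $O(\lambda_j)$ of the window. Its contribution therefore has modulus $a_j/\pi+O(\lambda_j+1/L)$. Summing these estimates,
\[
\sum_j\Big||\hat g_j|-\frac{a_j}\pi\Big|\le CN\Big(\frac1K+cK\Big)\le\frac N{8\pi},
\]
if $K$ is large and then $c$ is small.

It follows that $\sum_j\zeta_j|\hat g_j|\ge N/(8\pi)$. By~\eqref{eq:rad}, $\|g\|_1\ge C^{-1}\sqrt{N/\log N}$. By~\eqref{eq:avg}, the mean of $g$ on the window is at least $-1$. Hence $\sup g\ge(\|g\|_1-1)/2$, and the claim follows after decreasing $c$.
\end{proof}

\section{Conclusions}

We have shown that, for large populations of on/off thermostats, flat demand and low wear are almost perfectly compatible. With fewer than $c/\log N$ extra cycles per period, the peak may have to exceed the mean by nearly $\sqrt N$. With polylogarithmically many, shared by the whole population, the deviation becomes polylogarithmic at all times. After an offline grouping, each group obtains its schedule from $O(\log^2N)$ convex problems of the type introduced in~\cite{nfn}.

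The result is asymptotic. We have not optimized the exponents, and the bounds are not informative at practical population sizes. We have also assumed known parameters and constant ambient temperatures. It remains open whether a constant number of extra cycles per period suffices for a bounded deviation, and whether similar guarantees can be obtained by feedback under disturbances.

\end{document}
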